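# Downstream Universality Costs Θ(n) Random Bits: A Tight Bound for Positional and Structural Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

Positional and structural encodings (PSEs) are computed from the edges of a graph and passed, together with the node labels, to a downstream network. Franks et al. (2025) proved that no deterministic node-level PSE makes message passing universal. We show that removing this obstruction takes $\Theta(n)$ random bits on graphs with $n$ nodes. The lower bound holds for every PSE, including encodings of node tuples with unlimited computation. It holds against all downstream models up to Weisfeiler–Leman order $cn$, for a constant $c>0$, on connected bounded-degree graphs with binary labels. In particular, a PSE with at most $2^{cn}$ possible outputs leaves exponentially many non-isomorphic inputs with identical output distributions. Conversely, we give an efficient PSE with less than $3n$ bits of entropy under which ordinary message passing is universal, with one sample and no error.

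## 1 Introduction

Message-passing neural networks (MPNNs) distinguish no more graphs than color refinement does (Morris et al., 2019; Xu et al., 2019). A common remedy is to add a PSE to the input, such as random-walk statistics, Laplacian eigenvectors, or the output of the pre-trained encoder GPSE (Cantürk et al., 2024). These encodings ignore node labels. One encoder can therefore serve datasets with different label spaces, which makes PSEs natural components of graph foundation models.

Ignoring the labels has a price. Franks et al. (2025, Theorem 2) give two non-isomorphic labelings of a 12-node graph that color refinement cannot separate with the help of any node encoding that is constant on automorphism orbits. Their result leaves three ways out: a stronger downstream model, an encoding of pairs or larger tuples, and randomness. Random node identifiers are known to work (Abboud et al., 2021; Sato et al., 2021). However, equivariant unique identifiers have entropy at least $\log|\mathrm{Aut}(G)|$, which is $\Theta(n\log n)$ already for a disjoint union of triangles.

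**Our Contributions.** We allow all three extensions at once and determine the necessary amount of randomness up to a constant factor. Specifically, we:

- Construct a PSE with one integer per node and entropy below $3n$ that makes MPNNs universal for all node labels (Section 4.1).
- Prove that a PSE with at most $2^{cn}$ outcomes, followed by any model of order at most $cn$, confuses $2^{n/36}$ non-isomorphic binary labelings of one graph. With entropy $b$, their output distributions are within total variation distance $b/(cn)+2^{-cn}$ (Section 4.2).
- Conclude that downstream universality costs $\Theta(n)$ bits at every order from $1$ to $cn$, and check that the range of orders and the dependence on $b$ are optimal up to constants (Section 4.3).

The theorem of Franks et al. concerns one outcome, node-level encodings, order one, and two labelings. Our lower bound extends it in each of these four respects.

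## 2 Related Work

Our results draw on work about PSEs, symmetry breaking, and graph isomorphism.

**Limits of encodings.** Hordan et al. (2026) show that every level of the Weisfeiler–Leman (WL) hierarchy is incomplete on graphs with simple spectrum, which limits spectral models. Nerem et al. (2026) show that MPNNs with independent uniform colors from a palette of size $q$ can need $\exp(\Omega(n/q^{10}))$ trials. Neuen and Schweitzer (2018) prove exponential lower bounds for individualization-refinement algorithms. These bounds concern particular kinds of encoding or algorithm. An unrestricted PSE separates all non-isomorphic unlabeled graphs by outputting the isomorphism type. We therefore follow Franks et al. (2025) in fixing the graph and varying its labels. We know of no earlier lower bound on randomness that covers all PSEs.

**Symmetry breaking.** Franks et al. (2023) and Pellizzoni et al. (2024) obtain universal networks through node individualization. Lawrence et al. (2025) break symmetry by randomized canonicalization. Our encoder combines individualization with refinement, edge complementation, and decomposition into components. Kiefer and Neuen (2024) use these operations to bound the WL dimension. Related decompositions underlie the single-exponential isomorphism and canonization algorithms of Goldberg (1983) and Corneil and Goldberg (1984). Our contribution here is an entropy bound over all components together, and a proof that the resulting marks suffice for every labeling.

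**Lower-bound techniques.** We use the parity gadgets of Cai et al. (1992), with both parities present as in Dawar et al. (2008) and Pago (2023), on a sparse code in the style of Gallager (1963). For deterministic PSEs, such gadgets quickly give a higher-order version of the theorem of Franks et al. Random encodings of tuples are harder, because one random bit can correlate many distant nodes. We handle them by letting the labels select a random subsystem of the parity constraints. We then use an induction over stabilizers, as for symmetric circuits (Anderson and Dawar, 2017; Dawar and Wilsenach, 2021), and exclude constraint sets of intermediate size, as in width lower bounds (Ben-Sasson and Wigderson, 2001).

## 3 Notations and Background

Graphs are finite, simple and undirected, $[n]=\{1,\dots,n\}$, and logarithms have base two. A labeled graph $(G,x)$ is a graph with a map $x$ on its node set $V$. Isomorphisms of labeled graphs preserve labels, while $\mathrm{Aut}(G)$ refers to the unlabeled graph.

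**Color refinement (CR).** CR starts from the labels and repeatedly recolors each node by its own color and the multiset of its neighbors' colors. The final partition is *equitable*: for all cells $A,B$, every node of $A$ has the same number $d_{AB}$ of neighbors in $B$. Counting edges gives $|A|d_{AB}=|B|d_{BA}$. CR *distinguishes* two labeled graphs if, when it is run on their disjoint union, some final color occurs more often in one than in the other.

**PSEs.** An *encoding* of arity $r$ on $G$ is a map $p:V^r\to\mathbb R^d$. An isomorphism $\pi$ acts by $(\pi p)(\pi\bar v)=p(\bar v)$. A *PSE* $P$ assigns to each unlabeled graph $G$ a Borel probability distribution $P_G$ on encodings, such that every isomorphism $G\to G'$ carries $P_G$ to $P_{G'}$. Both $r$ and $d$ may depend on $n$.

We write $\mathrm{Ent}(P_G)$ for the Shannon entropy, taken to be infinite if $P_G$ is not discrete. The *outcomes* of a discrete $P_G$ are the encodings of positive probability. Encodings in the same orbit of $\mathrm{Aut}(G)$ are equally likely, so

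$$\mathbb E_{p\sim P_G}\log|\mathrm{Aut}(G)\,p|\le \mathrm{Ent}(P_G).\tag{1}$$

**Models of order $k$.** Given $(G,x,p)$, the atomic type $\mathrm{atp}(\bar v)$ of a tuple records the equalities and edges among its entries, their labels, and the values of $p$ on all $r$-tuples formed from them. The $k$-WL algorithm colors $\bar v\in V^k$ by $\chi_0(\bar v)=\mathrm{atp}(\bar v)$ and

$$\chi_{t+1}(\bar v)=\Big(\chi_t(\bar v),\{\!\!\{(\mathrm{atp}(\bar v,w),\chi_t(\bar v[w/1]),\dots,\chi_t(\bar v[w/k])):w\in V\}\!\!\}\Big).$$

Here $\bar v[w/i]$ is $\bar v$ with its $i$th entry replaced by $w$. Let $\mathrm{WL}^t_k(G,x,p)$ be the multiset of all colors $\chi_t(\bar v)$.

A *model of order $k$* is a vector-valued function $F(G,x,p)$, measurable in $p$, that is determined by $\mathrm{WL}^t_k(G,x,p)$ for some $t$. There is no bound on $t$, width or precision. MPNNs are models of order $k$ for every $k\ge1$, and so are graph transformers that use $p$ as an absolute or relative encoding.

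**Downstream universality.** A PSE is *downstream universal for order $k$ with error $\varepsilon$* on $n$-node graphs if the following holds. For every finite label set and every isomorphism-invariant $\{0,1\}$-valued function $f$ on the labeled $n$-node graphs, some model $F$ of order $k$ satisfies

$$\Pr_{p\sim P_G}[F(G,x,p)=f(G,x)]\ge1-\varepsilon\qquad\text{for all }(G,x).$$

## 4 The Expressivity of Random PSEs

We first show that linear entropy is enough for MPNNs. We then prove our main result, that models of much higher order cannot do with less.

### 4.1 Linear Entropy Enables Downstream Universality

Our encoder refines the graph, complements the dense pairs of cells, and marks one random node in each nontrivial component. It then recurses into the components. The encoding of a node is the recursion depth at which it was marked, or zero if it was never marked. Appendix A gives the details and the proof.

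**Theorem 1.** *There is a PSE $P^*$ of arity one, which can be sampled in expected polynomial time, with the following properties.*

1. *On a graph with $n$ nodes, every outcome takes values in $\{0,\dots,n\}$ and has probability at least $8^{-(n-1)}$. In particular, the entropy is less than $3n$.*
2. *Let $(G,x)$ and $(G',y)$ be labeled graphs, and let $p$ and $q$ be any outcomes of $P^*_G$ and $P^*_{G'}$. If CR does not distinguish $(G,(x,p))$ from $(G',(y,q))$, then $(G,x)\cong(G',y)$.*

### 4.2 Sublinear Entropy Does Not Enable Downstream Universality

**Theorem 2.** *There is a constant $c>0$ such that, for every sufficiently large $n$, some connected graph $G$ with $n$ nodes and maximum degree $49$ has the following property. For every PSE $P$, of any arity, there is a set $\mathcal X$ of at least $2^{n/36}$ pairwise non-isomorphic labelings $V\to\{0,1\}$ such that, for all $x,y\in\mathcal X$, all models $F$ of order $k\le cn$, and $p\sim P_G$:*

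1. *The total variation distance between $F(G,x,p)$ and $F(G,y,p)$ is at most*
$$\Pr\big[|\mathrm{Aut}(G)\,p|>2^{cn}\big]+2^{-cn}\ \le\ \frac{\mathrm{Ent}(P_G)}{cn}+2^{-cn}.$$
2. *If $P_G$ is supported on at most $2^{cn}$ encodings, then $F(G,x,p)$ and $F(G,y,p)$ have the same distribution.*

The proof uses only the invariance of $P_G$ under $\mathrm{Aut}(G)$. It thus covers every encoding allowed by Franks et al. (2025, Theorem 2). Throughout, $n$ is large and

$$m=\lfloor (n-1)/105\rfloor,\qquad N=3m,\qquad M=12m,\qquad u=\lfloor m/44000\rfloor .$$

**The constraints.** We need sparse vectors with no short linear dependency.

**Lemma 1.** *There are vectors $a_1,\dots,a_M\in\mathbb F_2^N$ of weight three, with each coordinate used by exactly twelve of them, such that $a_U:=\sum_{i\in U}a_i\ne0$ whenever $0<|U|\le4u$.*

*Proof.* Divide $[N]$ into three blocks of size $m$. For each block, independently choose a uniformly random map from $[M]$ to the block with all fibers of size twelve. Let $a_i$ be the indicator vector of the three images of $i$.

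Suppose $|U|=s$ and $a_U=0$. Then $s$ is even, and each map sends $U$ into a set of $s/2$ coordinates. For one map, this has probability at most

$$\binom m{s/2}\Big(\frac s{2m}\Big)^s\le\Big(\frac{es}{2m}\Big)^{s/2}.$$

For $s\le4u\le m/11000$, the expected number of such sets of size $s$ is therefore at most

$$\Big(\frac{12em}s\Big)^s\Big(\frac{es}{2m}\Big)^{3s/2}\le\big(52\sqrt{s/m}\big)^s\le2^{-s}.$$

The sum over even $s\ge2$ is at most $1/3$, so some choice has no such set. ∎

**The graph.** Let $S_i\subseteq[N]$ be the support of $a_i$. These sets are distinct by Lemma 1. The graph $G$ consists of:

- variable nodes $(j,\beta)$, for $j\in[N]$ and $\beta\in\mathbb F_2$;
- constraint nodes $(i,\alpha)$, for $i\in[M]$ and $\alpha\in\mathbb F_2^{S_i}$, where $(i,\alpha)$ is adjacent to $(j,\alpha_j)$ for each $j\in S_i$;
- a path $b_1,\dots,b_{n-34N}$, where $b_j$ is also adjacent to $(j,0)$ and $(j,1)$ for $j\le N$.

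The path has more than $N$ nodes, and $G$ is connected with $n$ nodes. Variable nodes have degree $49$, and all other nodes have degree at most four. The group $\Gamma=\mathbb F_2^N$ acts by automorphisms: $g$ fixes the path, sends $(j,\beta)$ to $(j,\beta+g_j)$, and sends $(i,\alpha)$ to $(i,\alpha+g|_{S_i})$.

There are no other automorphisms. Indeed, an automorphism preserves the set of variable nodes. It therefore preserves the path, which is the only nontrivial component left after deleting them. It fixes the unique node of degree one, and hence every path node. It thus acts on the variable nodes like some $g\in\Gamma$. Constraint nodes are determined by their neighborhoods, so the automorphism equals $g$.

**The labelings.** Let $I\subseteq[M]$ have size $M/2=2N$. For $z\in\mathbb F_2^I$, let $x_z$ give label $1$ to the constraint nodes $(i,\alpha)$ with $i\in I$ and $\sum_j\alpha_j=z_i$, and label $0$ to all other nodes. Then

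$$g\,x_z=x_{z^g},\qquad\text{where } z^g_i=z_i+a_i\cdot g.\tag{2}$$

These $2^{2N}$ labelings are distinct, and $|\mathrm{Aut}(G)|=2^N$. They therefore fall into at least $2^N\ge2^{n/36}$ isomorphism classes. It remains to choose $I$.

Call $I$ *good* for a set $\Lambda\subseteq\mathbb F_2^N$ if no $U\subseteq I$ with $u<|U|\le2u$ satisfies $a_U\in\Lambda$. By Lemma 1, each vector equals $a_U$ for at most one set $U$ of size at most $2u$. A uniformly random $I$ contains a given $U$ with probability at most $2^{-|U|}$. Hence

$$\Pr_I[I\text{ is not good for }\Lambda]\le|\Lambda|\,2^{-u}.\tag{3}$$

**Symmetric networks.** To treat a whole orbit of encodings at once, we use an auxiliary model. A *symmetric network* has nonempty finite layers $\Omega_0=V,\Omega_1,\dots,\Omega_L$, each with an action of $\Gamma$, where $\Omega_L$ is a single point. On input $x$, the state of $v\in\Omega_0$ is $f^x(v)=x(v)$. The state of $\omega\in\Omega_{l+1}$ is

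$$f^x(\omega)=\psi_l\big(\{\!\!\{([\omega,\omega'],f^x(\omega')):\omega'\in\Omega_l\}\!\!\}\big),\tag{4}$$

where $[\omega,\omega']$ is the $\Gamma$-orbit of the pair and $\psi_l$ is an arbitrary function. The output is the state in $\Omega_L$. Induction on the layer gives $f^{gx}(g\omega)=f^x(\omega)$.

For any point $\omega$ of a set on which $\Gamma$ acts, put

$$W_\omega=\{w\in\mathbb F_2^N: w\cdot h=0\text{ for all }h\in\mathrm{Stab}(\omega)\}.$$

This subspace has $|\Gamma\omega|$ elements. Since $\Gamma$ is abelian, it depends only on the orbit of $\omega$.

**Lemma 2.** *Suppose that $W_\omega\subseteq\Lambda$ for every point $\omega$ of a symmetric network, and that $I$ is good for $\Lambda$. Then the network has the same output on all $x_z$ with $z\in\mathbb F_2^I$.*

*Proof.* Define

$$T_\omega=\{U\subseteq I:|U|\le u,\ a_U\in W_\omega\}.$$

If $U,U'\in T_\omega$, then $|U\triangle U'|\le2u$ and $a_{U\triangle U'}\in W_\omega$. As $I$ is good, $|U\triangle U'|\le u$. So $T_\omega$ is closed under symmetric difference.

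Write $z(U)=\sum_{i\in U}z_i$ and $f^z=f^{x_z}$. We prove by induction on the layer that

$$z(U)=z'(U)\text{ for all }U\in T_\omega\quad\Longrightarrow\quad f^z(\omega)=f^{z'}(\omega).\tag{5}$$

In layer zero, only the nodes $\omega=(i,\alpha)$ with $i\in I$ have a state that depends on $z$. This state is determined by $z_i$, and $\{i\}\in T_\omega$. So (5) holds.

Now let $\omega\in\Omega_{l+1}$, and let $z,z'$ satisfy the premise of (5). The classes of points $\omega'\in\Omega_l$ with equal $[\omega,\omega']$ are the orbits of $\mathrm{Stab}(\omega)$. Fix one such orbit $O$. All $\omega'\in O$ have the same family $T_{\omega'}=:T$. Consider the linear system

$$a_U\cdot h=z(U)+z'(U)\qquad(U\in T)$$

in the unknown $h\in\mathrm{Stab}(\omega)$. Every sum of these equations is again one of them. The system is therefore solvable unless some equation has a left side that vanishes on $\mathrm{Stab}(\omega)$ and a nonzero right side. But a vanishing left side means $a_U\in W_\omega$. Then $U\in T_\omega$, and the right side is zero by the premise.

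Let $h$ be a solution. By (2), $z^h(U)=z'(U)$ for all $U\in T$. The induction hypothesis, equivariance, and $h=h^{-1}$ give

$$f^{z'}(\omega')=f^{z^h}(\omega')=f^z(h\omega')\qquad(\omega'\in O).$$

Since $h$ permutes $O$, the two inputs yield the same multiset of states on $O$. This holds for every $O$, so (4) gives $f^z(\omega)=f^{z'}(\omega)$.

The output point is fixed by $\Gamma$, so there $W_\omega=\{0\}$. Lemma 1 gives $T_\omega=\{\emptyset\}$, and the premise of (5) holds for all $z,z'$. ∎

Let $\mathcal B$ be the set of vectors in $\mathbb F_2^N$ of weight at most $3cn+3$. For an encoding $p$, put $\Lambda_p=W_p+\mathcal B$.

**Lemma 3.** *If $I$ is good for $\Lambda_p$, then for all $k\le cn$ and all $t$, the multiset*

$$\{\!\!\{\mathrm{WL}^t_k(G,x_z,q):q\in\Gamma p\}\!\!\}$$

*does not depend on $z\in\mathbb F_2^I$.*

*Proof.* We compute this multiset with a symmetric network. In (4), a point can use any information that depends only on its own orbit. It can also collect the states of the points related to it by any $\Gamma$-invariant relation, and it can do so for several relations at once.

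After the input layer, alternate the layers $\Gamma p\times V^k$ and $\Gamma p\times V^{k+1}$, with the diagonal action. The equalities, edges and $q$-values on a tuple $\bar v$ depend only on the orbit of $(q,\bar v)$. So $(q,\bar v)$ obtains $\chi_0(\bar v)$ for the input $(G,x,q)$ by reading the labels of its entries.

For one round of refinement, $(q,\bar v,w)$ reads the states of $(q,\bar v)$ and of each $(q,\bar v[w/i])$. These contain the labels needed to form $\mathrm{atp}(\bar v,w)$. In the next layer, $(q,\bar v)$ collects the results over all $w$ and obtains its new color. After $t$ rounds, a layer $\Gamma p$ collects $\mathrm{WL}^t_k(G,x,q)$ at each $q$, and the output point collects the required multiset.

For each node $v$, the space $W_v$ is spanned by at most three unit vectors. The annihilator of an intersection of subspaces is the sum of their annihilators. Hence, for $j\le k+1$,

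$$W_{(q,v_1,\dots,v_j)}=W_p+W_{v_1}+\dots+W_{v_j}\subseteq\Lambda_p.$$

The input and output points also satisfy $W_\omega\subseteq\Lambda_p$. Lemma 2 applies. ∎

*Proof of Theorem 2.* For small $c$ we have $\log|\mathcal B|\le N\,h_2((3cn+3)/N)$, where $h_2$ is the binary entropy function. Both $N$ and $u$ are $\Theta(n)$, and $h_2(\theta)\to0$ as $\theta\to0$. We can therefore fix $c>0$ such that $cn\le u/3$ and $|\mathcal B|\le2^{u/3}$ for all large $n$. By (3), every encoding $p$ satisfies

$$\Pr_I[I\text{ is not good for }\Lambda_p]\le|\Gamma p|\,|\mathcal B|\,2^{-u}\le|\Gamma p|\,2^{-2cn}.\tag{6}$$

Let $\delta(I)$ be the probability over $p\sim P_G$ that $I$ is not good for $\Lambda_p$. This event is Borel, since it depends only on $\mathrm{Stab}(p)$. Averaging (6) over the encodings with $|\Gamma p|\le 2^{cn}$ shows that some $I$ has

$$\delta(I)\le\Pr[|\Gamma p|>2^{cn}]+2^{-cn}.$$

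If $P_G$ is supported on at most $2^{cn}$ encodings, we instead sum (6) over one representative of each orbit of outcomes. The sum is at most $2^{-cn}<1$, so some $I$ has $\delta(I)=0$. Fix $I$ accordingly, and let $\mathcal X$ contain one $x_z$ from each isomorphism class.

Since $P_G$ is $\Gamma$-invariant, every Borel set $S$ satisfies

$$\Pr[F(G,x_z,p)\in S]=\mathbb E_p\,\frac{|\{q\in\Gamma p:F(G,x_z,q)\in S\}|}{|\Gamma p|}.$$

The fraction lies in $[0,1]$. By Lemma 3, it is independent of $z$ whenever $I$ is good for $\Lambda_p$. The total variation distance is therefore at most $\delta(I)$. This proves Part 2 and the first bound of Part 1. The second bound follows from (1) and Markov's inequality. ∎

### 4.3 The Bounds Match

**Corollary 1.** *Fix $\varepsilon\in[0,1/2)$. For $1\le k\le cn$, the least worst-case entropy of a PSE that is downstream universal for order $k$ with error $\varepsilon$ on $n$-node graphs lies between $(1-2\varepsilon-o(1))cn$ and $3n$.*

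*Proof.* For the lower bound, take distinct $x,y\in\mathcal X$, and let $f$ indicate the isomorphism class of $(G,x)$. A model for $f$ has total variation distance at least $1-2\varepsilon$ between these inputs. Now apply Theorem 2.

For the upper bound, fix a finite label set. Up to isomorphism, there are finitely many $n$-node inputs $(G,(x,p))$ with $p$ an outcome of $P^*_G$. By Theorem 1, CR distinguishes any two of them on which $f$ differs. On a finite set of inputs, some MPNN separates all pairs that CR distinguishes (Xu et al., 2019, Theorem 3 and Lemma 5). A multilayer perceptron on its readout then interpolates $f$. ∎

**Sharpness.** The range $k\le cn$ is optimal up to the constant, since order $n/4+o(n)$ identifies every graph without an encoding (Kiefer and Neuen, 2024, Theorem 1.1).

The linear dependence on the entropy in Theorem 2 is also optimal. Run $P^*$ with probability $\theta$, and otherwise output the constant $-1$. This PSE has entropy at most $1+3\theta n$. By Theorem 1, it allows total variation distance at least $\theta$ between any two non-isomorphic inputs.

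For node-level PSEs, order one and error zero, the optimal leading constant lies between $1/12$ and $3$. To see the lower bound, take $n/12$ disjoint copies of the vertex-transitive 12-node graph of Franks et al. (2025). If an outcome is constant on some copy, we can place either of their two labelings on that copy and a third label elsewhere, and CR fails. So every outcome is nonconstant on every copy. Its orbit then has at least $2^{n/12}$ elements, and (1) applies.

**Practical implications.** In the graph of Theorem 2, every node orbit has at most eight elements. An encoding computed equivariantly from the graph and $s$ randomly chosen anchor nodes therefore has an orbit of size at most $8^s$. Random signs for $s$ eigenvectors with simple eigenvalues give an orbit of size at most $2^s$. For $s\le cn/3$, both methods have distinguishing advantage at most $2^{-cn}$, so combining independent runs requires exponentially many of them. Likewise, a learned encoder whose output has entropy $o(n)$ is not downstream universal for any order up to $cn$, whatever it was trained on.

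## 5 Discussion and Conclusion

An encoder that ignores node labels needs $\Theta(n)$ bits of entropy to be downstream universal. Encodings of tuples and downstream models of order up to $cn$ save at most a constant factor over one integer per node and an MPNN.

These are worst-case statements about expressivity. The constant $c$ from our proof is very small, and the lower bound does not apply to encoders that read the labels. It remains open to find the exact leading constant, and to test whether the low entropy of $P^*$ improves generalization over random identifiers.

## A Proof of Theorem 1

### A.1 The Encoder

Set $p=0$ on all nodes and call $\mathrm{MARK}(G,\gamma,1)$ with the constant coloring $\gamma=1$. For a graph $X$ with an integer coloring $\gamma$, the call $\mathrm{MARK}(X,\gamma,t)$ has three steps.

1. **Refine.** Run CR on $(X,\gamma)$ until a round splits no cell. In each round, number the new colors $1,2,\dots$ in the lexicographic order of the pairs (old color, sorted list of neighbor colors). Let $\mathcal P$ be the final partition.

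2. **Flip.** For each unordered pair of cells $A,B$ with $d_{AB}>|B|/2$, including $A=B$, exchange edges and non-edges between distinct nodes of $A$ and $B$. The condition is symmetric in $A$ and $B$. In the resulting graph $X'$, the partition $\mathcal P$ is equitable and satisfies $d_{AB}\le|B|/2$ for all $A,B$.

3. **Mark.** Do the following for each component $Y$ of $X'$ with at least two nodes. The restriction $\mathcal P_Y$ of $\mathcal P$ to $Y$ is equitable, with the same neighbor counts as in $X'$. Select a cell $A_Y\in\mathcal P_Y$ by the first applicable rule, breaking ties by color:

   - (a) a cell $A$ with $d_{BA}>|A|/2$ for some $B\in\mathcal P_Y$;
   - (b) a cell $A$ with $2d_{AB}^2\ge|A|$ for some $B\in\mathcal P_Y$;
   - (c) a cell of minimum size.

   Choose $v\in A_Y$ uniformly and set $p(v)=t$. Call $\mathrm{MARK}(Y,\gamma_Y,t+1)$, where $\gamma_Y(v)=0$ and all other nodes keep their colors from Step 1.

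In the recursive call, $\{v\}$ is a cell, so $v$ is isolated after Step 2. Hence no node is marked twice. There are at most $n+1$ calls, and $p$ takes values in $\{0,\dots,n\}$. Each call takes expected polynomial time with fair coins. Apart from the uniform choices, all steps depend only on edges and colors. The distribution of $p$ is therefore a PSE, which we call $P^*$.

### A.2 The Entropy Bound

Define

$$\varphi(s)=3(s-1)-2\log s,\qquad\Phi(\mathcal P)=\sum_{C\in\mathcal P}\varphi(|C|).$$

Splitting a cell into parts of sizes $a$ and $b$ lowers $\Phi$ by

$$3+2\log\frac{ab}{a+b}\ \ge\ 1+2\log\min(a,b).\tag{7}$$

So refinement never increases $\Phi$. The partition into singletons has $\Phi=0$, and thus $\Phi\ge0$.

**Lemma 4.** *Suppose $A_Y$ is selected by rule (b) or (c). Let $\mathcal Q_Y$ be the partition from Step 1 of the call on $Y$. Then $\Phi(\mathcal P_Y)-\Phi(\mathcal Q_Y)\ge\log|A_Y|$.*

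*Proof.* Write $A=A_Y$ and $s=|A|$. The partition $\mathcal Q_Y$ is equitable on $Y$, refines $\mathcal P_Y$, and has the marked node $v$ as a singleton cell. It suffices to split one cell of $\mathcal P_Y$ into two unions of $\mathcal Q_Y$-cells so that $\Phi$ drops by at least $\log s$. Rule (a) did not apply, so $d_{CD}\le|D|/2$ for all $C,D\in\mathcal P_Y$.

Under rule (b), split $B$ into the neighbors of $v$ and the remaining nodes. Both parts are unions of $\mathcal Q_Y$-cells, and both have at least $d_{AB}$ nodes. By (7), the drop is at least $1+2\log d_{AB}\ge\log s$.

Under rule (c), all $C,D\in\mathcal P_Y$ satisfy $2d_{CD}^2<|C|$ and $|C|\ge s$. Since $Y$ has no isolated node, $s\ge3$. Call a $\mathcal Q_Y$-cell *large* if it contains more than half of its $\mathcal P_Y$-cell. The cell $\{v\}$ is not large.

Suppose first that no cell is large. Then $A$ can be split into two unions of $\mathcal Q_Y$-cells with at least $s/3$ nodes each. Indeed, take a single cell of size at least $s/3$ if there is one. Otherwise add cells until their total size reaches $s/3$. By (7), the drop is at least $3+2\log(2s/9)$, which is at least $\log s$ for $s\ge3$.

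Suppose now that some cell is large. As $Y$ is connected, an edge joins a cell $Q\subseteq C$ that is not large to a large cell $R\subseteq D$, where $C,D\in\mathcal P_Y$. By equitability, every node of $R$ has a neighbor in $Q$. Hence $|D|/2<|R|\le|Q|\,d_{CD}$. The density $\rho=d_{CD}/|D|=d_{DC}/|C|$ satisfies

$$\rho^2=\frac{d_{CD}\,d_{DC}}{|C||D|}<\frac1{2\sqrt{|C||D|}}\le\frac1{2s}.$$

Therefore $|Q|>1/(2\rho)>\sqrt{s/2}$. Since $|Q|\le|C|/2$, splitting $C$ into $Q$ and $C\setminus Q$ gives a drop of at least $1+2\log|Q|>\log s$. ∎

**Lemma 5.** *In every call,*

$$\Phi(\mathcal P)-\sum_Y\Phi(\mathcal P_Y)\ \ge\sum_{Y\text{ using rule (a)}}\log|A_Y|.$$

*Proof.* Singleton components contribute zero to the sum on the left, so we may include them. Fix $C\in\mathcal P$. Let $s_1\le\dots\le s_r$ be the sizes of its nonempty intersections with the components of $X'$. Splitting them off in this order and applying (7) shows that $C$ contributes at least

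$$\sum_{i<r}(1+2\log s_i)\tag{8}$$

to the left side.

Suppose the intersection of size $s_i$ is selected by rule (a). Then some $D\in\mathcal P$ has $s_i/2<d_{DC}\le|C|/2$ in $X'$, so $r\ge2$. Every component that meets $C$ contains a node of $D$, and hence at least $d_{DC}$ nodes of $C$. It follows that $s_i<2s_1$. In particular, if the largest intersection is selected, then $\log s_r<1+\log s_1$.

So either $C$ contributes nothing to the right side, or $r\ge2$ and it contributes at most $\sum_{i<r}\log s_i+1+\log s_1$. In both cases its contribution is at most (8). Summing over $C$ proves the lemma. ∎

Define the *cost* of a call as the sum of $\log|A_Y|$ over all choices made in it and in its descendants. We show by induction on the height of the recursion that the cost is at most $\Phi(\mathcal P)$. The induction hypothesis, Lemma 4 with the monotonicity of $\Phi$, and Lemma 5 give

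$$\text{cost}\le\sum_Y\big(\log|A_Y|+\Phi(\mathcal Q_Y)\big)\le\sum_Y\Phi(\mathcal P_Y)+\sum_{Y\text{ using rule (a)}}\log|A_Y|\le\Phi(\mathcal P).$$

The initial call thus has cost at most $\varphi(n)\le3(n-1)$. A run has probability $2^{-\text{cost}}$, so every outcome has probability at least $8^{-(n-1)}$. This proves Part 1.

### A.3 Completeness

Fix runs on $G$ and $G'$ with outputs $p$ and $q$. Consider one call from each run, on graphs $X$ and $Z$, with the same parameter $t$. A *match* for these calls is a coloring $\mu$ of the disjoint union of $X$ and $Z$ such that:

- **(M1)** nodes of equal $\mu$-color have the same input color in their calls, and the same final value under $p$ or $q$;
- **(M2)** nodes of equal $\mu$-color have equally many neighbors of each $\mu$-color;
- **(M3)** each $\mu$-color occurs equally often in $X$ and in $Z$.

**Lemma 6.** *If $\mu$ is a match, then some isomorphism $X\to Z$ preserves $\mu$.*

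*Proof.* We use induction on the height of the recursion below the call on $X$.

In each round of Step 1, (M1) and (M2) imply inductively that nodes of equal $\mu$-color form the same pair. By (M3), the same pairs occur in $X$ and $Z$. They are therefore numbered identically, and both refinements stop together. So the refined color is a function of $\mu$, and the cell sizes and neighbor counts agree. Step 2 then flips the same pairs of colors in both graphs.

A flip changes the number of neighbors of $\mu$-color $\beta$ at a node of $\mu$-color $\alpha$ from $d$ to $N_\beta-d-\mathbf 1[\alpha=\beta]$. Here $N_\beta$ is the common count from (M3). Thus (M2) also holds for the flipped graphs $X'$ and $Z'$. A $\mu$-preserving isomorphism $X'\to Z'$ is also an isomorphism $X\to Z$, so it suffices to find the former.

By (M2), whether a node is isolated in $X'$ or $Z'$ depends only on its $\mu$-color. By (M3), the isolated nodes can be paired by color.

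Every other component contains exactly one node with final value $t$, and no isolated node has that value. By (M1) and (M3), the nodes with value $t$ can also be paired by color. This pairs the nontrivial components of $X'$ with those of $Z'$.

Let $Y$ and $\tilde Y$ be paired through $v$ and $\tilde v$. Let $n_\alpha$ and $\tilde n_\alpha$ count their nodes of $\mu$-color $\alpha$. Let $D_{\alpha\beta}$ be the number of $\beta$-colored neighbors of an $\alpha$-colored node in the flipped graphs. Counting edges gives

$$n_\alpha D_{\alpha\beta}=n_\beta D_{\beta\alpha},\qquad\tilde n_\alpha D_{\alpha\beta}=\tilde n_\beta D_{\beta\alpha}.$$

If $D_{\alpha\beta}>0$, then also $D_{\beta\alpha}>0$, so $n_\alpha=\tilde n_\alpha$ implies $n_\beta=\tilde n_\beta$. For $\alpha=\mu(v)$, both counts equal one by (M1). Both components are connected, so all counts agree.

The restriction of $\mu$ to $Y$ and $\tilde Y$ therefore satisfies (M2) and (M3). It also satisfies (M1) for the recursive calls: $v$ and $\tilde v$ are the only nodes of their $\mu$-color there, and all other nodes keep their refined colors. By induction, there is a $\mu$-preserving isomorphism $Y\to\tilde Y$. Combining these maps with the pairing of isolated nodes gives the required isomorphism. ∎

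Finally, suppose that CR does not distinguish $(G,(x,p))$ from $(G',(y,q))$. Its final coloring on the disjoint union is then a match for the two initial calls, and this coloring determines the labels. Lemma 6 gives $(G,x)\cong(G',y)$. This proves Part 2 and completes the proof of Theorem 1. ∎
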